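# A strategy-proof Bertrand game

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Bertrand competitors can share revenue so that no firm needs to know a rival's cost in order to set its price. Firms have constant marginal costs in a common interval, and marginal revenue is decreasing. We construct a fee, paid by the firm that sells to each of its rivals, under which every firm has a dominant price. The cheapest firm serves the market and profit is divided equally, although costs are never observed.

Conversely, every budget-balanced sharing rule with an ex post equilibrium in which the cheapest firm always serves produces the prices of one explicit one-parameter family. These prices all exceed the cheapest firm's monopoly price, and the lowest of them rises with the number of competitors. For anonymous fees on the sale price, the same prices are forced by productive efficiency in Bayes–Nash equilibrium under a single independent prior in which two hazard rates differ almost everywhere. Finally, for two firms, bounded demand and a regular class of fees, we find exactly how far indifference prices can fall when some misallocation is tolerated.

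## 1 Introduction

### 1.1 Motivation

A firm that shares revenue with a competitor can usually verify that competitor's sales, but not its costs. For example:

- (A) A retailer and an independent seller list the same product, and each has a confidential contract with its supplier.
- (B) Two airlines share ticket revenue on a route, while the opportunity cost of a seat changes daily.
- (C) Contractors pay one another for referred jobs, and only each contractor knows how busy it is.

Pabari et al. [2025] model such partnerships by the *shared-revenue Bertrand game*, in which a seller pays a retailer a fraction $\alpha$ of its revenue. They show that a firm's admissible prices lie between two landmarks. At its *indifference price*, the firm does not care who makes the sale. At its *optimal price*, it earns the most when it makes the sale itself. Which price in this interval the firm posts depends on the rival's cost and on an equilibrium selection.

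For the retailer, the two landmarks coincide at one particular fee, which depends on its cost. This suggests a question. **Can revenue be shared so that the interval collapses to a point for every firm and every cost at once? If so, what do consumers pay?**

### 1.2 Overview

We keep the price competition of Pabari et al., but let any firm be the cheapest and let revenue be divided in any way.

> **Bertrand Game with a Sharing Rule**
>
> **Parameters.** Demand curve $q$, number of firms $n\ge2$, interval of costs $C$, sharing rule $t$.
>
> **Gameplay.**
> 1. Each firm $i$ learns its own cost $c_i\in C$.
> 2. The firms simultaneously post prices, and those with the lowest price serve the demand.
> 3. The revenue is divided according to $t$, which may depend on all the posted prices.

We call an outcome *efficient* if only firms with the lowest cost produce. The word refers to who produces, not to how much.

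In Section 3 we answer the question. There is an explicit family of fees under which pricing is a dominant strategy and the outcome is efficient (Theorem 1). No other prices can arise in an efficient ex post equilibrium of any sharing rule, however asymmetric or discontinuous (Theorem 2).

In Section 4 we obtain the same prices from admissibility and, for anonymous fees, from Bayes–Nash equilibrium under one suitably asymmetric prior. We then show that these prices exceed the monopoly price. For instance, under constant elasticity $\varepsilon>1$, the firm that sells pays each rival a flat share $\alpha$ of its revenue and posts the price $p$, where

$$\alpha=\frac1{\varepsilon+n-1},\qquad p=c+\frac{n\,c}{\varepsilon-1}.$$

The margin is exactly $n$ times the monopoly margin. In Section 5 we quantify, for two firms, what is gained by giving up exact efficiency.

### 1.3 Related work

The closest model is that of Pabari et al. [2025], which has known costs and a one-way flat fee. Ding et al. [2025] add inventories and sequential moves, and Hervas-Drane and Shelegia [2022] study price competition with a stake in a rival. Without sharing, Bertrand competition with private costs is a first-price auction with variable quantity [Hansen 1988; Spulber 1995]. Asymmetric first-price auctions generally misallocate [Maskin and Riley 2000].

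A sharing rule can also be viewed as a cartel agreement. Roberts [1985] and Cramton and Palfrey [1990] ask when firms with private costs can attain the monopoly outcome. In Miller's [2012] repeated game, optimal collusion under ex post incentive constraints allocates market shares inefficiently. Our rules keep the allocation efficient and put the whole distortion into the price.

In mechanism design, dominant strategies and exact budget balance generally conflict with surplus maximization [Green and Laffont 1979; Walker 1980]. Our Lemma 2 uses the alternating-sum argument of that literature. One known remedy is to withhold some of the good [de Clippel et al. 2014], and another is to allocate it sometimes to lower-ranked agents [Long et al. 2017]. The nearest result is that of Mishra and Sharma [2018], who balance the budget while giving an object only to a highest bidder, with probability at least $1-2/n$.

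Our high prices are a form of withholding. Here, however, the quantity is determined by the winner's own posted price, and the construction works already for two firms. To our knowledge, the construction, the characterization and the price bounds are new.

## 2 Preliminaries

At a price vector $\mathbf p$ with minimum $p$, the firms posting $p$ split the demand $q(p)$ equally. Write $q_i(\mathbf p)$ for the quantity that firm $i$ produces. A *sharing rule* is any collection of real functions $t_i(\mathbf p)$ with $\sum_i t_i(\mathbf p)=p\,q(p)$. Payoffs are

$$\pi_i=t_i(\mathbf p)-c_i\,q_i(\mathbf p).$$

A price is *dominant* if it is a best response to all prices of the rivals. It is *admissible* if no other price weakly dominates it. Strategies $b_i$, mapping own cost to price, form an *ex post equilibrium* if $(b_i(c_i))_i$ is a Nash equilibrium at every cost profile. In a Bayes–Nash equilibrium we allow mixing and require each type's payoff to be integrable.

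### 2.1 Necessary assumptions

- (I) Prices lie in $(0,\bar p)$, where $\bar p\le\infty$. Demand is continuously differentiable, with $q'<0$ and $q(p)\to0$ as $p\to\bar p$.
- (II) Let $P=q^{-1}$ and $R(x)=xP(x)$, defined for $0<x<\bar x\equiv q(0+)$. Marginal revenue $R'$ is strictly decreasing, with $R'(0+)=\bar p$.
- (III) Costs lie in $C=(\underline c,\bar c)$, where $0\le\underline c<\bar c\le\bar p$.

These assumptions cover the concave demand curves of Pabari et al., exponential demand, and constant elasticity above one. Since $R'<P$, each $c\in C$ has a unique monopoly quantity $x^m(c)$, given by $R'(x^m(c))=c$. The monopoly price is $p^m(c)=P(x^m(c))$.

We often identify a price $p$ with the quantity $x=q(p)$, so that the firm posting the largest quantity sells.

### 2.2 Important payoffs and prices

A *fee schedule* is a sharing rule that depends only on who sells and at what price. When firm $i$ sells $x$, it pays $\Phi_i(x)$ to each rival and keeps $N_i(x)=R(x)-(n-1)\Phi_i(x)$. Fees may have either sign, and at a tie we average over the tied firms. The schedule is *anonymous* if all the $\Phi_i$ equal one function $\Phi$. The game of Pabari et al. has two firms $r,s$, with $\Phi_r=0$ and $\Phi_s=\alpha R$.

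Suppose that the schedule is anonymous or that $n=2$. A firm with cost $c$ earns $W(x)=N_i(x)-cx$ when it sells $x$. It earns the rival's fee, denoted $L(x)$, when a rival sells $x$. Thus

$$W(x)-L(x)=(\kappa(x)-c)\,x,\qquad \kappa(x)\equiv\frac{R(x)-\sum_j\Phi_j(x)}{x}.\tag{1}$$

We call $\kappa$ the *indifference cost*. The firm's indifference price solves $\kappa=c$, and its optimal price solves $N_i'=c$.

For an anonymous schedule, $N=(R+(n-1)x\kappa)/n$. The two prices therefore coincide at every cost if

$$(n-1)\,x\,\kappa'(x)=\kappa(x)-R'(x).\tag{2}$$

## 3 Equilibrium analysis

### 3.1 Dominant prices

Let $x_0=\sup\{x:R'(x)>\underline c\}$. Define $M=R'$ on $(0,x_0)$ and $M=\underline c$ on $[x_0,\infty)$. For $A\ge0$, set

$$\kappa_A(x)=\int_0^1M\!\left(\frac{x}{u^{\,n-1}}\right)du-A\,x^{1/(n-1)},\qquad \Phi_A(x)=\frac{R(x)-x\,\kappa_A(x)}{n}.\tag{3}$$

**Lemma 1.** *The function $\kappa_A$ is continuously differentiable and nonincreasing, and $(n-1)x\kappa_A'=\kappa_A-M$. For each $c\in C$, the equation $\kappa_A(x)=c$ has a unique solution $X_A(c)$. The function $X_A$ is continuous and strictly decreasing, and $X_A(c)<x^m(c)$.*

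Write $b_A(c)=P(X_A(c))$. The fee $\Phi_A$ infers a cost from the sale price and pays each rival $1/n$ of the profit implied by that cost. The next theorem shows that the inference is correct.

**Theorem 1.** *Under the anonymous fee $\Phi_A$, the unique dominant price of a firm with cost $c$ is $b_A(c)$. When these prices are posted, the outcome is efficient and every firm earns $1/n$ of the industry profit, which is positive. Every Bayes–Nash equilibrium, under any prior, has this outcome almost surely.*

*Proof sketch.* Both $W'(x)$ and $W(x)-L(x)$ have the sign of $X_A(c)-x$. So $b_A(c)$ is the best price at which to sell, and it undercuts exactly those prices that the firm wants to undercut. Appendix C.1 gives the full proof.

### 3.2 Uniqueness

A general sharing rule can treat firms differently and can use the losing prices. Neither freedom produces new equilibrium prices.

**Theorem 2.** *Let $(b_i)$ be an ex post equilibrium of an arbitrary sharing rule. Suppose that either*

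*(a) the outcome is efficient at every cost profile, or*

*(b) all the $b_i$ have the same image, and this set has no least or greatest element.*

*Then there is an $A\ge0$ such that $b_i=b_A$ for all $i$. Firm $i$ earns its payoff from Theorem 1 plus a term $h_i(c_{-i})$, and these terms sum to zero.*

*Proof sketch.* Incentives determine each payoff up to a function of the rivals' costs. Budget balance and an alternating sum eliminate these functions. What remains is the equation

$$R(X(c))-cX(c)=nS(c),\qquad S'=-X,\tag{4}$$

where $X=q\circ b_i$. Its only monotone solutions are the $X_A$. Appendix C.2 gives the full proof.

Part (b) says that efficiency is a consequence of incentives whenever the firms use the same prices and there is no floor or cap. Some such hypothesis is needed: if costs are bounded, large fines can hold all firms at one fixed price.

For two firms, $h_r(c_s)+h_s(c_r)=0$ forces both terms to be constant. Each firm's receipts must then vary with the price at which its rival sells. In particular, **no one-way fee, flat or otherwise, has an efficient ex post equilibrium**.

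### 3.3 Summary of equilibria

> **Efficient Ex Post Equilibria of All Sharing Rules**
>
> **Given.** A parameter $A\ge0$ and the lowest cost $c$.
>
> **Outcome.** The cheapest firms sell at $b_A(c)$.
>
> **Payoffs.** Each firm earns $\frac1n(b_A(c)-c)\,q(b_A(c))$, up to zero-sum transfers that do not depend on its own cost.

## 4 Refining and interpreting equilibria

### 4.1 Admissibility

A designer might ask only that admissible play be efficient, without requiring dominant prices. Following Jackson [1992], call a rule *bounded* if, for every firm and cost, each inadmissible price is weakly dominated by an admissible one. As in his work, boundedness leads back to dominant strategies.

**Corollary 1.** *Suppose a bounded sharing rule gives an efficient outcome whenever all firms post admissible prices. Then, for some $A\ge0$, the only admissible price at each cost $c$ is $b_A(c)$.*

### 4.2 Bayes–Nash equilibria

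Alternatively, the designer might know the distribution of costs and tailor the fee to it. For anonymous fees and asymmetric firms, this does not help.

**Theorem 3.** *Let costs be independent with positive densities on $C$, and suppose that the hazard rates of two of the firms differ almost everywhere. Suppose a measurable anonymous fee $\Phi$ has a Bayes–Nash equilibrium that is efficient almost surely. Then, for some $A\ge0$, each firm posts $b_A(c_i)$ almost surely, and $\Phi(X_A(c))=\Phi_A(X_A(c))$ for almost every $c$.*

*Proof sketch.* Efficiency forces all firms to use the same increasing strategy. Two firms then choose the same price while facing different chances of being undercut at the margin. This is possible only if being undercut at the margin costs them nothing, which leads to (4). Appendix D.2 gives the full proof.

For example, the theorem applies when the retailer's cost is uniform on $(0,1)$ and the seller's is the smaller of two independent uniform draws.

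### 4.3 Fee and price structure

**Corollary 2.** *For every $c\in C$ and $A\ge0$,*

$$b_A(c)\ge b_0(c)>p^m(c).$$

*The price $b_0(c)$ is strictly increasing in $n$ and tends to $\bar p$ as $n\to\infty$. Among the fees $\Phi_A$, both consumers and firms prefer $A=0$.*

The reason is that a rival who is content not to undercut must earn as much as the firm that sells. Expanding output raises that firm's information rent, and the same increase must then be paid to every rival.

The fee $\Phi_A$ is a share $(1-c/b_A(c))/n$ of revenue. The next result says when a constant share suffices.

**Proposition 1.** *If the anonymous flat fee $\Phi=\alpha R$ has an efficient ex post equilibrium, then demand has constant elasticity $\varepsilon>1$ over the prices posted, and $\alpha=1/(\varepsilon+n-1)$. Conversely, for $q(p)=p^{-\varepsilon}$ with $\varepsilon>1$, this fee makes $c(\varepsilon+n-1)/(\varepsilon-1)$ the dominant price.*

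Three examples illustrate the construction.

| Demand | Fee to each rival | Dominant price | Monopoly price |
|---|---|---|---|
| $p^{-\varepsilon}$ | $R/(\varepsilon+n-1)$ | $c+\frac{nc}{\varepsilon-1}$ | $c+\frac{c}{\varepsilon-1}$ |
| $e^{-p}$ | $1$ per unit | $c+n$ | $c+1$ |
| $1-p$, with $n=2$ and $C=(0,1)$ | $x^2(\frac12-\ln 2x)$ for $x\le\frac12$, otherwise $R/2$ | $1-x$, where $x<\frac12$ solves $1-2x+2x\ln2x=c$ | $\frac{1+c}{2}$ |

With two firms and $\varepsilon=4$, the firm that sells pays its rival 20% of revenue. The price is $5c/3$, compared with the monopoly price $4c/3$, and each firm earns $(4/5)^4\approx41\%$ of the monopoly profit.

## 5 Optimizing the fee when some waste is tolerated

Exact efficiency is demanding, and one might hope that a little misallocation would permit much lower prices. In this section we take two firms and assume $\bar x<\infty$, as Pabari et al. do.

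Call a pair $(\Phi_r,\Phi_s)$ *regular* if:

- $N_r$ and $N_s$ are continuously differentiable and strictly concave;
- $\kappa$ is nonincreasing;
- each firm has an admissible price at each cost.

Ordinary Bertrand competition is regular. So is the one-way flat fee $\alpha\in(0,1)$ when $\bar c\le(1-\alpha)\bar p$.

The *waste* of a pair is the supremum, over costs and admissible prices, of the amount by which a producing firm's cost exceeds the lower cost. The indifference price at cost $c$ is $\inf\{p:\kappa(q(p))\ge c\}$, taken to be $\bar p$ if the set is empty. Below this price, the firm would rather let its rival sell.

For $\tau\ge0$, let $M_\tau=\max\{R'+2\tau,\ \underline c+\tau\}$ on $(0,\bar x)$, and let $M_\tau=\underline c+\tau$ on $[\bar x,\infty)$. Define

$$K_\tau(x)=\int_0^1M_\tau(x/u)\,du.$$

**Theorem 4.** *Let $n=2$, $\bar x<\infty$ and $\tau\ge0$.*

*(i) The pair $\Phi_r=\Phi_s=(R-xK_\tau)/2$ is regular, has waste at most $\tau$, and has $\kappa=K_\tau$.*

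*(ii) Every regular pair with waste at most $\tau$ satisfies $\kappa(x)\le K_\tau(x)$ wherever $K_\tau(x)<\bar c$. Hence, among such pairs, the pair in (i) has the lowest indifference price at every cost simultaneously.*

*(iii) Under any such pair, every admissible price at a cost $c>\underline c+3\tau$ is at least $b_0(c-3\tau)$.*

*Proof sketch.* Small waste forces $N_i'\ge\kappa-\tau$ over the relevant quantities. This turns (2) into a differential inequality, whose extremal solution is $K_\tau$. Appendix E gives the full proof.

So a tolerance of $\tau$ lowers prices by no more than a cost reduction of $3\tau$ would. For $q=1-p$ and $C=(0,1)$, ordinary Bertrand competition has waste $1/2$. If a regular pair has waste below $1/(3e)\approx0.12$, then every admissible price at cost $1-1/e$ exceeds the monopoly price. This follows from (iii), because $b_0(1-2/e)=p^m(1-1/e)$.

## 6 Conclusion and future work

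Revenue sharing can give Bertrand competitors dominant prices while assigning production to the cheapest firm. Any rule that does so is, up to transfers that a firm cannot influence, an equal division of profit. Its prices exceed those of a monopolist with the same cost.

Several questions remain open:

- Theorem 1 gives positive payoffs, but a firm may have a better outside option, such as leaving the program. Which cost ranges are compatible with participation?
- Theorem 4 concerns regular fee schedules for two firms. Can more general rules improve the trade-off?
- Does a similar characterization hold for differentiated products?

## A Notation table

| Notation | Description |
|---|---|
| $P(x)$, $R(x)$ | Price and revenue at quantity $x$ |
| $\Phi_i$, $N_i$ | Fee that firm $i$ pays each rival, and revenue that it keeps |
| $W$, $L$ | Payoff from selling, and from a rival's sale |
| $\kappa(x)$ | Cost at which $W(x)=L(x)$ |
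| $M$ | Marginal revenue, truncated below at $\underline c$ |
| $X_A(c)$, $b_A(c)$ | Dominant quantity and price under $\Phi_A$ |
| $x^m(c)$, $p^m(c)$ | Monopoly quantity and price |
| $K_\tau$ | Extremal indifference cost for waste $\tau$ |

## B Key lemmas

Throughout, $\gamma=1/(n-1)$.

### B.1 Proof of Lemma 1

The function $M$ is continuous and nonincreasing, and tends to $\underline c$ as $x\to x_0$. Substituting $v=xu^{1-n}$ in (3) gives

$$\kappa_0(x)=\gamma x^\gamma\int_x^\infty M(v)\,v^{-\gamma-1}\,dv.$$

Differentiating yields $(n-1)x\kappa_A'=\kappa_A-M$.

By (3), $\kappa_A\le M$ everywhere, and $\kappa_A<M=R'$ on $(0,x_0)$. So $\kappa_A$ is nonincreasing, and strictly decreasing on $(0,x_0)$. Monotone and dominated convergence give $\kappa_A(0+)=\bar p$ and $\kappa_A(x_0-)\le\underline c$. Hence $X_A$ is well defined, continuous and strictly decreasing. Finally, $R'(X_A(c))>\kappa_A(X_A(c))=c$ gives $X_A(c)<x^m(c)$. ∎

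### B.2 Budget balance

**Lemma 2.** *Let $I\subset\mathbb R$ be nonempty, with no least or greatest element, and let $H(z)=\sum_jh_j(z_{-j})$ on $I^n$. Suppose there are functions $g_i$ such that $H(z)=g_i(z_i)$ whenever $z_i$ is the strictly smallest coordinate. Then $H$ and all the $g_i$ equal the same constant.*

*Proof.* Fix $z\in I^n$ and choose $a\in I$ below all its coordinates. Choose $\ell\in I^n$ with $a=\ell_1>\ell_2>\dots>\ell_n$. For $T\subseteq\{1,\dots,n\}$, let $z^T$ agree with $\ell$ on $T$ and with $z$ elsewhere. Each $h_j$ ignores one coordinate, so

$$\sum_T(-1)^{|T|}H(z^T)=0.$$

If $T$ contains an index other than $1$, the strictly smallest coordinate of $z^T$ has index $\max T$. Adding or removing $1$ then leaves $H(z^T)$ unchanged, so these terms cancel in pairs. The two remaining terms give $H(z)=g_1(a)$.

The same $a$ can be used for any two points, so $H$ is constant. Since $I$ has no greatest element, every value of each $g_i$ is a value of $H$. ∎

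### B.3 Solving equation (4)

**Lemma 3.** *Let $X:C\to(0,\bar x)$ be nonincreasing, and let $S$ satisfy $S(c')-S(c)=\int_{c'}^cX$. If $R(X(c))-cX(c)=nS(c)$ on a dense subset of $C$, then $X=X_A$ for some $A\ge0$.*

*Proof.* Replace $X$ by its right-continuous version. This leaves $S$ unchanged and makes the equation hold everywhere. We will show that this version is continuous, so it equals the original.

Take $c'<c$, and put $x'=X(c')\ge x=X(c)$. Subtracting the equations at $c'$ and $c$ gives

$$R(x')-R(x)-c'(x'-x)=n\int_{c'}^cX-(c-c')\,x.\tag{5}$$

The right side is at least $(n-1)(c-c')x>0$. Hence $x'>x$, and concavity gives $R'(x)>c'$. Letting $c'\uparrow c$ shows that $X(c)\le x^m(c)$.

Both one-sided limits of $X$ at $c$ therefore lie in $(0,x^m(c)]$ and solve $R(x)-cx=nS(c)$. The left side is strictly increasing on that interval, so $X$ is continuous. Thus $X$ has a continuous inverse $k$, defined on an open interval $J\subseteq(0,x_0)$.

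Dividing (5) by $x'-x$ gives, for some $\xi\in[x,x']$,

$$\frac{R(x')-R(x)}{x'-x}-k(x')=-\frac{k(x')-k(x)}{x'-x}\,(n\xi-x).$$

Letting either endpoint approach the other shows that $k$ is differentiable and solves (2). By Lemma 1, $(k-\kappa_0)x^{-\gamma}$ then has zero derivative on $J$. So $k=\kappa_0-Ax^\gamma$ for some real $A$.

As $x\uparrow\sup J$, we have $k(x)\to\underline c$, while $\kappa_0\ge\underline c$. This rules out $A<0$. ∎

## C Detailed equilibrium derivation

We repeatedly use the standard envelope argument. A firm's best payoff is a supremum of affine functions of its cost. It is therefore convex, and minus the quantity produced at a best response is a subgradient.

### C.1 Proof of Theorem 1

Fix a cost $c$ and write $X=X_A(c)$. By (1), (3) and Lemma 1,

$$W(x)-L(x)=(\kappa_A(x)-c)\,x,\qquad W'(x)=\kappa_A(x)-c+\frac{R'(x)-M(x)}n.$$

The last fraction vanishes for $x<x_0$ and is nonpositive elsewhere. Since $X<x_0$, both expressions have the sign of $X-x$.

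Let $y$ be the largest quantity posted by a rival. We compare $X$ with an alternative $x\ne X$.

*Case $y<X$.* Posting $X$ earns $W(X)$. The alternative earns $W(x)$, $L(y)$, or an average of the two. We have $W(x)<W(X)$ and $L(y)<W(y)<W(X)$, so it is strictly worse.

*Case $y\ge X$.* Posting $X$ earns $L(y)$. This holds also at the tie $y=X$, where $W=L$. An alternative $x<y$ earns the same. An alternative $x\ge y$ puts positive weight on $W(x)$ and the rest on $L(y)$. Here $W(x)\le W(y)\le L(y)$, with at least one inequality strict, so it is strictly worse.

Thus $X$ is dominant, and the first case shows that no other quantity is. Since $b_A$ is strictly increasing, the cheapest firms sell. They have $W=L$, so all firms earn the same amount. This amount is positive because $b_A(c)>p^m(c)>c$.

In a Bayes–Nash equilibrium, each firm must almost surely do as well as with its dominant price. By the strict comparisons above, every firm $j$ that sells posts $b_A(c_j)$. A strictly cheaper firm would then not be selling, yet would be in the first case, which is impossible. ∎

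### C.2 Proof of Theorem 2

**Part (a).** For later use, we assume efficiency at all profiles but the equilibrium property only on $C_0^n$, where $C_0$ is dense in $C$. The theorem is the case $C_0=C$.

Let $c<c'$ and $i\ne j$. Efficiency at the profile where $i$ has cost $c$ and all others have cost $c'$ gives $b_i(c)<b_j(c')$. Passing through an intermediate cost shows that each $b_i$ is strictly increasing. The functions $X_i=q\circ b_i$ have the same one-sided limits, so they agree outside a countable set. Let $S$ be a common indefinite integral of the $-X_i$.

Fix the rivals' costs in $C_0$, with minimum $m$. Firm $i$ produces $X_i(c_i)$ if $c_i<m$, and nothing if $c_i>m$. Subgradients on a dense set determine the derivative of a convex function almost everywhere. The envelope argument therefore gives, on $C_0^n$,

$$\pi_i=S\big(\min_jc_j\big)+h_i(c_{-i})$$

for some function $h_i$.

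Payoffs sum to the industry profit. So whenever $c_i$ is strictly smallest,

$$\sum_jh_j(c_{-j})=R(X_i(c_i))-c_iX_i(c_i)-nS(c_i).$$

By Lemma 2 with $I=C_0$, the left side is constant on $C_0^n$, and the right side equals that constant on $C_0$. Choose the additive constant in $S$ to make it zero.

Lemma 3 now gives $X_i=X_A$ on all of $C$. The parameter $A$ is common to all firms because the $X_i$ agree almost everywhere. Finally, $S$ is $1/n$ of the industry profit, and $\sum_jh_j=0$.

**Part (b).** Let $I$ be the common image. Adding the incentive constraints of two types shows that, against fixed rival prices in $I$, the type with higher cost produces weakly less. If $c<c'$ and $b_i(c)>b_i(c')$, this fails when all rivals post $b_i(c)$. So each $b_i$ is nondecreasing.

For $p\in I$, the set $b_i^{-1}(p)$ is an interval, possibly a point. Its endpoints lie in $C$, because $I$ has no least or greatest element. Let $\theta_i(p)$ be its midpoint and $w_i(p)$ its length. Let $S_i$ be an indefinite integral of $-q\circ b_i$.

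Fix rival prices in $I$, and suppose that their minimum $y$ is posted by $m$ rivals. As a function of its own cost, firm $i$'s payoff has slope $-q\circ b_i$ below $b_i^{-1}(y)$, slope $-q(y)/(m+1)$ on that interval, and slope zero above it. So there is a function $h_i(\mathbf p_{-i})$ such that, at cost $\theta_i(p_i)$,

$$\pi_i-h_i(\mathbf p_{-i})=\begin{cases}S_i(\theta_i(p_i))&\text{if }p_i<y,\\ S_i(\theta_i(y))&\text{if }p_i>y\text{ and }m=1,\\ S_i(\theta_i(y))+\frac{n-1}{2n}\,w_i(y)\,q(y)&\text{if }p_i=y\text{ and }m=n-1.\end{cases}$$

Let $H=\sum_jh_j$. When $p_i$ is the strictly lowest price, summing the payoffs gives $H=g_i(p_i)$, where

$$g_i(p)=(p-\theta_i(p))\,q(p)-\sum_jS_j(\theta_j(p)).$$

By Lemma 2, $H$ and all the $g_i$ equal one constant $K$. In particular, the functions $\theta_i$ coincide.

Summing the payoffs at $(p,\dots,p)$ now gives

$$K=K-\frac{n-1}{2n}\,q(p)\sum_jw_j(p).$$

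So every $w_j$ vanishes. The $b_i$ are therefore strictly increasing with a common inverse. The outcome is efficient, and part (a) applies. ∎

## D Refining and interpreting equilibria: proofs

### D.1 Proof of Corollary 1

Let $U_i(c)$ be the set of admissible prices, which is nonempty by boundedness. Let $c<c'$. Efficiency places all of $U_i(c)$ below all of $U_j(c')$ for $j\ne i$. Passing through an intermediate cost gives the same for $j=i$.

Hence all the $U_i(c)$ are singletons for $c$ in a set $C_0$ with countable complement. By boundedness, a sole admissible price is dominant.

Take any selections $b_i(c)\in U_i(c)$. They are efficient everywhere and form an equilibrium on $C_0^n$. The proof of Theorem 2(a) shows that they equal some $b_A$ on all of $C$. The values on $C_0$ determine $A$, so it does not depend on the selections. ∎

### D.2 Proof of Theorem 3

**Step 1: the firms use a common increasing strategy.** For $v\in C$, define the nondecreasing functions

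$$b_i^-(v)=\operatorname{ess\,sup}(p_i\mid c_i<v),\qquad b_i^+(v)=\operatorname{ess\,inf}(p_i\mid c_i>v).$$

With positive probability, $c_i<v$ and all other costs exceed $v$. Efficiency and independence then give $b_i^-(v)\le b_j^+(v)$ for $j\ne i$. Also $b_j^+(v)\le b_j^-(v')$ for $v<v'$, since $c_j\in(v,v')$ has positive probability. So all these functions have the same one-sided limits.

Almost surely, $b_i^+(v)\le p_i\le b_i^-(v')$ for all rational $v,v'\in C$ with $v<c_i<v'$. Hence $p_i=b(c_i)$ almost surely, where $b=b_1^-$. If $b$ were constant on an interval, firms with different costs would share the market with positive probability. So $b$ is strictly increasing.

**Step 2: selling and not selling pay the same.** Put

$$X=q\circ b,\qquad \phi=\Phi\circ X,\qquad w(c)=N(X(c))-cX(c).$$

Let $F_j$ and $\lambda_j$ be the distribution function and hazard rate of $c_j$, and let $G_i=\prod_{j\ne i}(1-F_j)$. For almost every $c$, firm $i$'s equilibrium payoff is

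$$V_i(c)=w(c)\,G_i(c)-\int_{\underline c}^c\phi(v)\,G_i'(v)\,dv.$$

By the envelope argument, $V_i$ extends to a finite convex function on $C$, with $V_i'=-XG_i$ almost everywhere.

Since $G_i$ is positive and locally absolutely continuous, $w$ agrees almost everywhere with a locally absolutely continuous function $S$. Being continuous, $S$ is the same for all $i$. Differentiating the formula for $V_i$ gives

$$S'+X=(S-\phi)\sum_{j\ne i}\lambda_j\qquad\text{almost everywhere.}$$

Subtract these identities for the two firms whose hazard rates differ. We obtain $S=\phi$, and then $S'=-X$, almost everywhere. Therefore

$$R(X(c))-cX(c)=w(c)+(n-1)\phi(c)=nS(c)$$

almost everywhere. Lemma 3 gives $X=X_A$, and then $\phi=S=\Phi_A\circ X_A$ almost everywhere. ∎

### D.3 Proof of Corollary 2

The inequalities follow from $\kappa_A\le\kappa_0$ and Lemma 1. Industry profit is increasing in quantity below $x^m(c)$, so firms as well as consumers prefer $A=0$.

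Fix $x<x_0$. The integrand $M(xu^{1-n})$ is nonincreasing in $n$, strictly so for $u$ near $1$. For every $u<1$ it tends to $\underline c$. So $\kappa_0(x)$ decreases strictly to $\underline c$ as $n$ grows, and $X_0(c)$ decreases strictly to zero. ∎

### D.4 Proof of Proposition 1

By Theorem 2, all firms use some $b_A$. When all costs equal $c$, a firm earns $W/n+(1-1/n)L$ at $x=X_A(c)$. It could obtain $L$ by raising its price, and approach $W$ by lowering it slightly. So $W=L$.

When the firm alone is cheapest, its price must be a local maximum of $W$. The two conditions read

$$(1-n\alpha)\,P(x)=c=(1-(n-1)\alpha)\,R'(x).$$

Hence $R'/P=1-1/\varepsilon$ is constant over the quantities posted. We have $\varepsilon>1$ because $0<R'<P$ there, and solving gives $\alpha=1/(\varepsilon+n-1)$.

Conversely, take $q=p^{-\varepsilon}$ and $C=(0,\infty)$, which contains every other cost interval. Then

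$$\kappa_0=R'\int_0^1u^{(n-1)/\varepsilon}\,du=\frac{\varepsilon-1}{\varepsilon+n-1}\,P,\qquad \Phi_0=\frac{R}{\varepsilon+n-1},$$

and Theorem 1 applies. ∎

## E Optimizing the fee: proofs

### E.1 Admissible prices

The following lemma extends the admissible intervals of Pabari et al. to regular pairs.

**Lemma 4.** *Consider firm $i$ with cost $c$ under a regular pair.*

*(a) If $c$ is strictly above both $N_i'(x)$ and $\kappa(x)$, or strictly below both, then $x$ is inadmissible.*

*(b) If $c=N_i'(x)$, or $c$ is strictly between $N_i'(x)$ and $\kappa(x)$, then $x$ is admissible.*

*(c) If $\kappa(x)>c$, some admissible quantity is at least $x$. If $\kappa(x)<c$, some admissible quantity is at most $x$.*

*Proof.* Let $y$ denote the rival's quantity.

(a) Suppose $c$ is above both. For some $z<x$, the function $W$ is strictly decreasing and $L>W$ on $[z,x]$. Against $y<x$, posting $x$ earns $W(x)$, while posting $z$ earns at least $W(\max\{y,z\})>W(x)$. Against $y\ge x$, posting $z$ does at least as well.

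Suppose $c$ is below both. For some $z>x$, the function $W$ is strictly increasing and $W>L$ on $[x,z]$. Against $y<z$, posting $x$ earns at most $W(\max\{x,y\})<W(z)$. Against $y\ge z$, posting $z$ does at least as well.

(b) If $z$ dominates $x$, then taking $y$ small gives $W(z)\ge W(x)$. Strict concavity rules this out if $c=N_i'(x)$.

If $N_i'(x)<c<\kappa(x)$, it forces $z<x$. But against $y$ just below $x$, posting $z$ earns nearly $L(x)$, which is less than $W(x)$.

If $\kappa(x)<c<N_i'(x)$, it forces $z>x$, so $\kappa(z)<c$. But against $y$ just below $z$, posting $x$ earns nearly $L(z)$, which is more than $W(z)$.

(c) Suppose $\kappa(x)>c$. If $N_i'(x)\le c$, then $x$ is admissible by (b). Otherwise every quantity up to $x$ is inadmissible by (a), so the admissible quantity provided by regularity is larger. The case $\kappa(x)<c$ is symmetric. ∎

### E.2 Proof of Theorem 4

As in Lemma 1, $K_\tau$ is nonincreasing and continuously differentiable on $(0,\bar x)$, with

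$$(xK_\tau)'=2K_\tau-M_\tau.\tag{6}$$

Its limits are $\bar p+2\tau$ at $0$ and $\underline c+\tau$ at $\bar x$.

**Part (i).** Here $\kappa=K_\tau$ by (1), and $N'=(R'+2K_\tau-M_\tau)/2$ by (6).

- Where $R'>\underline c-\tau$, we have $N'=K_\tau-\tau$, which is strictly decreasing.
- Elsewhere, $K_\tau=\underline c+\tau$ and $N'=(R'+\underline c+\tau)/2\le\underline c$, which is also strictly decreasing.

So $N$ is strictly concave, and $\max\{N',\underline c\}=K_\tau-\tau$. The derivative $N'$ takes every value in $C$, so Lemma 4(b) provides admissible prices. The pair is therefore regular.

By Lemma 4(a), an admissible $x$ at cost $c$ satisfies $K_\tau(x)-\tau\le c\le K_\tau(x)$. If a firm with cost $c'$ produces against it by posting an admissible $x'\ge x$, then

$$c'\le K_\tau(x')\le K_\tau(x)\le c+\tau.$$

**Part (ii).** We may assume $\underline c+\tau<\bar c$, since otherwise $K_\tau\ge\bar c$ everywhere. We first claim that, for both firms,

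$$\kappa(x)>\underline c+\tau\quad\Longrightarrow\quad N_i'(x)\ge\min\{\kappa(x),\bar c\}-\tau.\tag{7}$$

If not, there are $c,c'\in C$ with $N_i'(x)<c$ and $c+\tau<c'<\kappa(x)$. By Lemma 4, $x$ is admissible for firm $i$ at cost $c$, and its rival at cost $c'$ has an admissible quantity of at least $x$. The rival then produces, so the waste exceeds $\tau$. This proves (7).

Next, $\inf\kappa\le\underline c+\tau$. Otherwise, by (7), both $\kappa$ and $N_i'$ would stay above some constant larger than $\underline c$. By Lemma 4(a), costs near $\underline c$ would then have no admissible price.

Now suppose that $\kappa(x_1)>K_\tau(x_1)$ and $K_\tau(x_1)<\bar c$. If $\kappa(x_1)>\bar c$, increase $x_1$ until $\kappa(x_1)=\bar c$. Both inequalities persist.

Let $x_2=\sup\{x:\kappa(x)>\underline c+\tau\}$. On $[x_1,x_2)$, inequality (7) gives

$$(x\kappa)'=N_r'+N_s'-R'\ge2\kappa-2\tau-R'\ge2\kappa-M_\tau.$$

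By (6), the difference $d=\kappa-K_\tau$ satisfies $xd'\ge d$, so $d/x$ is nondecreasing. Since $d(x_1)>0$, it follows that

$$\kappa\ge\underline c+\tau+d(x_1)\qquad\text{on }[x_1,x_2).$$

This contradicts continuity if $x_2<\bar x$, and contradicts $\inf\kappa\le\underline c+\tau$ if $x_2=\bar x$.

We conclude that $\kappa\le K_\tau$ wherever $K_\tau<\bar c$. Hence $\{\kappa\ge c\}\subseteq\{K_\tau\ge c\}$ for each $c\in C$, which gives the comparison of indifference prices.

**Part (iii).** Let $x$ be admissible at cost $c$, and suppose $K_\tau(x)<c-\tau$. Choose $c'$ strictly between these two numbers. Then $c'\in C$, and part (ii) gives $\kappa(x)<c'$.

By Lemma 4(c), the rival at cost $c'$ has an admissible quantity of at most $x$. The firm with cost $c$ then produces, and the waste exceeds $\tau$. This contradiction shows that $K_\tau(x)\ge c-\tau$.

Finally, $M_\tau\le M+2\tau$ gives $K_\tau\le\kappa_0+2\tau$. So $\kappa_0(x)\ge c-3\tau$, which means that $P(x)\ge b_0(c-3\tau)$. ∎
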